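# On the subdeterminants of polyhedral approximations of the ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rational polyhedra that contain the Euclidean ball of radius $R$ in $\mathbb R^n$ and have no integer point outside it. The least possible size $\Gamma_n(R)$ of their largest $(n-1)\times(n-1)$ subdeterminant determines the best integrality gap estimate that the proximity theorem of Cook et al. can give for the ball. Kocuk and Morán Ramírez proved that $\Gamma_2(R)=\lceil R/2\rceil$ for integer $R$. We show that these radii are exceptional: for a typical integer value of $R^2$, the order of $\Gamma_2(R)$ is $R^{3/5}(\log R)^{-(2-\sqrt2)/5}$. We also prove that $\Gamma_3(R)=R^2(\log R)^{-1/3+o(1)}$ for almost all integers $R^2$, and that $\Gamma_n(R)$ has order $R^{n-1}$ for every $R\ge2$ when $n\ge4$.

## 1 Introduction

### 1.1 Integrality gaps and exact approximations

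For a compact convex set $\mathcal S\subseteq\mathbb R^n$ containing an integer point and a vector $\alpha\in\mathbb R^n$, the *integrality gap* is
$$\mathbf{IG}(\mathcal S)=\min\{\alpha^Tx: x\in\mathcal S\cap\mathbb Z^n\}-\min\{\alpha^Tx: x\in\mathcal S\}.$$
For polytopes, it is controlled by subdeterminants. We write $\Delta_k(A)$ for the largest absolute value of a $k\times k$ minor of $A$.

**Theorem 1** ([5], in the form used in [11]). *If $A$ is integral and $\mathcal P=\{x\in\mathbb R^n:Ax\le b\}$ is a polytope containing an integer point, then $\mathbf{IG}(\mathcal P)\le n\|\alpha\|_1\Delta_{n-1}(A)$.*

To apply this to a nonlinear set, one encloses the set in a polytope with the same integer points. Let $\mathcal B_R$ be the closed ball of radius $R\geq1$ about the origin.

**Definition 1.** A polyhedron $\mathcal P=\{x\in\mathbb R^n:Ax\le b\}$, with $A$ integral and $b$ real, is an *exact approximation* of $\mathcal B_R$ if $\mathcal B_R\subseteq\mathcal P$ and $\mathcal P\cap\mathbb Z^n=\mathcal B_R\cap\mathbb Z^n$. We denote by $N_n(R)$ and $\Gamma_n(R)$ the minima of $\Delta_1(A)$ and $\Delta_{n-1}(A)$ over all exact approximations.

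The best estimate for $\mathbf{IG}(\mathcal B_R)$ obtainable in this way is $n\|\alpha\|_1\Gamma_n(R)$. Kocuk and Morán Ramírez [11] observed that the true gap is at most $\|\alpha\|_1$, and measured the loss in one case.

**Theorem 2** (Theorem 5 in [11]). *If $R$ is a positive integer, then $\Gamma_2(R)=N_2(R)=\lceil R/2\rceil$.*

This covers the constraint $x^Tx\le M$ when there are two variables and $M$ is a perfect square. We ask how large the subdeterminants must be for an ordinary right-hand side $M$, and in higher dimensions.

We know of no earlier work on this question. Ben-Tal and Nemirovski [4] constructed compact extended approximations of the ball. Kocuk [10] made them rational and bounded the coefficients of his constructions. Balog and Bárány [1] and Bárány and Larman [2] studied the integer hull of $\mathcal B_R$, which lies inside the ball. Our use of the flatness theorem is close in spirit to [2].

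The case $n=3$ leads to integer points of spheres near rational planes. For a fixed coordinate plane, such points are studied by Wooley [14]. Hooley's bounds on gaps between sums of two squares [7], combined with Lemma 1 below, give $N_3(R)\ge R(\log R)^{-1/4-o(1)}$ for almost all integers $R^2$. The correct exponent is obtained by letting the plane vary.

### 1.2 Our results

We answer the question in every dimension.

- **Exact approximations in arbitrary dimension** (Section 2): We show that $\Gamma_n(R)$ has the order of $N_n(R)^{n-1}$ (Proposition 1), and that extended formulations cannot lower $\Gamma_2(R)$ (Proposition 2). For $n\ge4$, the order of $\Gamma_n(R)$ is $R^{n-1}$ (Theorem 3).
- **The disc** (Section 3): The typical order of $\Gamma_2(R)$ is $R^{3/5}(\log R)^{-(2-\sqrt2)/5}$. The proportion of radii for which this is exceeded by a factor $\lambda$ has order $\lambda^{-5/2}$ (Theorem 4).
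- **The three-dimensional ball** (Section 4): For almost all integers $R^2$, we have $N_3(R)=R(\log R)^{-1/6+o(1)}$ and $\Gamma_3(R)=R^2(\log R)^{-1/3+o(1)}$ (Theorem 5).

### 1.3 Notation and basic facts

We write $\|\cdot\|$ for the Euclidean norm, $f\ll g$ for $f=O(g)$, and $f\asymp g$ for $f\ll g\ll f$. Implied constants may depend on $n$. The letter $p$ denotes a prime, and $\omega(m)$ is the number of distinct prime factors of $m$. An integer vector is *primitive* if its entries have no common factor.

In Sections 3 and 4, $H$ is large, $M$ is a uniformly random integer in $(H,2H]$, and $R=\sqrt M$. A property holds for *almost all* $M$ if its probability tends to 1 as $H\to\infty$.

A vector $a$ *separates* a point $z\notin\mathcal B_R$ if $a^Tz>R\|a\|$. This means that the angle between $a$ and $z$ is less than the acute angle $\psi=\psi(z)$ given by
$$\sin\psi=\sqrt{\|z\|^2-R^2}\,/\,\|z\|.$$
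Since $a^Tx\le\beta$ is valid for $\mathcal B_R$ exactly when $\beta\ge R\|a\|$, we have
$$N_n(R)=\max_{z\in\mathbb Z^n\setminus\mathcal B_R}\ \min\{\|a\|_\infty: a\in\mathbb Z^n\text{ separates }z\}.\tag{1}$$
If $\|z\|_\infty>R$, then some $\pm e_i$ separates $z$. Otherwise we may take $a=z$. Hence $N_n(R)\le R$.

An exact approximation has a rational recession cone and finitely many integer points, including $0$. It is therefore bounded, and its matrix has rank $n$.

We use the flatness theorem [3, Section VII.8]: if a convex body $K\subseteq\mathbb R^n$ has no interior integer point, then $\max_Ku^Tx-\min_Ku^Tx\le c_0(n)$ for some primitive $u\in\mathbb Z^n$.

## 2 Exact approximations in arbitrary dimension

### 2.1 Points that are hard to separate

The next two lemmas show that large coefficients are caused by integer points lying just outside the ball and near a rational hyperplane through the origin.

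**Lemma 1.** *Let $u,z\in\mathbb Z^n$ with $u\ne0$, and let $d=u^Tz$. If $0<\|z\|^2-R^2\le d^2/\|u\|^2$, then $N_n(R)>R/(2\sqrt n\,|d|)$.*

*Proof.* We may assume that $d>0$. Define $\phi\in(0,\pi/2]$ by $\sin\phi=d/(\|u\|\|z\|)$. The hypothesis says that $\psi\le\phi$, and the angle between $u$ and $z$ is $\pi/2-\phi$. If $a\in\mathbb Z^n$ separates $z$, then the angle between $u$ and $a$ lies in $(\pi/2-2\phi,\pi/2)$. Thus
$$1\le u^Ta\le2\|u\|\|a\|\sin\phi=2d\|a\|/\|z\|,$$
and (1) gives the result. ∎

**Example 1.** Let $n=2$ and $u=e_2$. For integer $R$, Lemma 1 applies to $z=(R,1)$, which is the point used in [11]. For arbitrary $R$, it applies to $z=(\lfloor R\rfloor,\lfloor\sqrt{2R}\rfloor+1)$ and gives $N_2(R)\gg\sqrt R$.

**Lemma 2.** *There is a constant $c=c(n)$ with the following properties.*

1. *If no integer vector of norm at most $N$ separates the point $z\notin\mathcal B_R$, then there is a primitive $u$ with $|u^Tz|\le c\|z\|/N$ and $\|u\|\sin\psi\le c/N$.*
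2. *If $0<D\le R$ and $N_n(R)>2cR/D$, then there are a primitive $u$ and $z\in\mathbb Z^n$ with $|u^Tz|\le D$ and $0<\|z\|^2-R^2\le D^2/\|u\|^2$.*

*Proof.* The convex body $K=\{a:\|a\|\le N,\ a^Tz\ge R\|a\|\}$ has no interior integer point. Let $u$ be given by the flatness theorem. Let $z^\perp$ be a unit vector orthogonal to $z$ such that $u$ lies in the span of $z$ and $z^\perp$. The body $K$ contains
$$0,\qquad Nz/\|z\|,\qquad N\big(\cos\psi\,z/\|z\|\pm\sin\psi\,z^\perp\big).$$
Hence $N|u^Tz|/\|z\|\le c_0$ and $2N|u^Tz^\perp|\sin\psi\le c_0$. This proves the first part with $c=2c_0$.

For the second part, take $N=2cR/D\ge2c$ and choose $z$ by (1). Then $\sin\psi\le1/2$, so $\|z\|\le2R$, and the first part gives both inequalities. ∎

### 2.2 From coefficients to subdeterminants

**Proposition 1.** *For $n\ge2$, we have $\Gamma_n(R)\asymp N_n(R)^{n-1}$.*

*Proof.* The upper bound is Hadamard's inequality. For the lower bound, let $A$ define an exact approximation. Since $\Delta_{n-1}(A)\ge1$, we may assume that $N=N_n(R)$ is large.

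Let $z$ attain the maximum in (1). Lemma 2, applied with $N-1$, gives $\psi(z)\ll1/N$. For each signed permutation matrix $g$, the point $gz$ also attains the maximum. It is therefore separated by a row $a_g$ of $A$ with $\|a_g\|\ge N$, and
$$\hat a_g:=a_g/\|a_g\|=gz/\|z\|+O(1/N).$$
The average of $(gz)(gz)^T/\|z\|^2$ over $g$ is $I/n$. So all eigenvalues of the average of $\hat a_g\hat a_g^T$ are at least $1/(2n)$. Apply the Cauchy–Binet formula to its leading principal minor of order $n-1$. It follows that some $n-1$ of the vectors $\hat a_g$ have a minor of absolute value $\gg1$. Thus $\Delta_{n-1}(A)\gg N^{n-1}$. ∎

The extended formulations tested in [11, Section 3.2] have very large subdeterminants. In fact, no extended formulation improves on $\Gamma_2(R)$.

**Proposition 2.** *Let $\mathcal Q=\{x\in\mathbb R^{2+k}:Ax\le b\}$, with $A$ integral of rank $k+2$. If the projection $\mathcal P$ of $\mathcal Q$ onto the first two coordinates is an exact approximation of $\mathcal B_R$, then $\Delta_{k+1}(A)\ge\Gamma_2(R)$.*

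*Proof.* Each side of the polygon $\mathcal P$ is the image of a face of $\mathcal Q$. This face is pointed, so it has a one-dimensional face that is not projected to a point. By Cramer's rule, the latter has a direction vector whose entries are, up to sign, minors of $A$ of order $k+1$. Hence every side of $\mathcal P$ has an integer normal with entries at most $\Delta_{k+1}(A)$ in absolute value. ∎

### 2.3 Dimension four and higher

**Theorem 3.** *If $n\ge4$ and $R\ge2$, then $R/(4\sqrt n)<N_n(R)\le R$ and $\Gamma_n(R)\asymp R^{n-1}$.*

*Proof.* One of $\lfloor R^2\rfloor,\lfloor R^2\rfloor-1,\lfloor R^2\rfloor-2$ is congruent to 1 or 2 modulo 4. By the three-square theorem, it equals $\|z'\|^2$ for some $z'\in\mathbb Z^3$. The point $z=(z',2,0,\dots,0)$ satisfies $0<\|z\|^2-R^2\le4$. Apply Lemma 1 with $u=e_4$, and then Proposition 1. ∎

## 3 The disc

In this section we prove the following theorem.

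**Theorem 4.** *Let $F(R)=R^{3/5}(\log R)^{-(2-\sqrt2)/5}$. For all large $H$, uniformly for $1\le\lambda\le\log H$,*
$$\mathbb P\big(\Gamma_2(R)>\lambda F(R)\big)\asymp\lambda^{-5/2},\qquad \mathbb P\big(\Gamma_2(R)\le F(R)/\lambda\big)\ll\lambda^{-5/2}.$$

Put $X=\sqrt H$. Throughout the section, $D$ satisfies $X^{2/5}(\log X)^{-2}\le D\le X^{2/5}(\log X)^2$, and
$$\kappa=D^{5/2}(\log D)^{1/\sqrt2-1}/X.$$
Section 3.1 bounds $N_2(R)$ from above by counting. Section 3.2 contains two auxiliary lemmas, which are used in Section 3.3 for a second moment argument.

We identify $\mathbb Z^2$ with $\mathbb Z[i]$. For primitive $v$ and any $z$, we write
$$m=|v|^2,\qquad \bar vz=t+id.$$
Then $t^2+d^2=m|z|^2$, and $d=u^Tz$ for $u=iv$. A rational integer is divisible by $\bar v$ if and only if it is divisible by $m$. Consequently, $v$ and $d$ determine $t$ modulo $m$.

### 3.1 The upper bound

**Proposition 3.** $\mathbb P(N_2(R)>2cR/D)\ll\kappa$.

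*Proof.* On this event, Lemma 2 provides $v$ and $z$ with $|d|\le D$ and $1\le|z|^2-M\le D^2/m$. Hence
$$m\le D^2,\qquad |mM-t^2|\le D^2,\qquad |t|\le2X\sqrt m.$$
As $v$ is primitive, $m$ lies in the set $\mathcal N$ of positive integers divisible neither by 4 nor by a prime $p\equiv3\pmod4$.

For each $m$ there are $O(2^{\omega(m)})$ primitive vectors $v$, and therefore $O(X\sqrt m\,\min\{1,2^{\omega(m)}D/m\})$ values of $t$. Each pair $(m,t)$ allows at most $3D^2/m$ values of $M$. The probability is thus $O(D^2S/X)$, where
$$S=\sum_{m\in\mathcal N,\ m\le D^2}m^{-1/2}\min\{1,2^{\omega(m)}D/m\}.$$

The terms with $m\le\sqrt D$ contribute $O(D^{1/4})$. In the others we insert the factor $2\log m/\log D\ge1$, and write $\log m=\sum\log q$ over the prime powers $q$ exactly dividing $m$. Put $m=qk$ and $P_k=2^{\omega(k)+1}D/k$. Chebyshev's bound and partial summation give
$$\sum_q q^{-1/2}(\log q)\min\{1,P/q\}\ll\sqrt P\qquad\text{for all }P>0.$$
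By Mertens' theorem for the primes $p\equiv1\pmod4$, we conclude that
$$S\ll D^{1/4}+\frac1{\log D}\sum_{k\in\mathcal N,\ k\le D^2}\sqrt{\frac{P_k}{k}}\ll\frac{\sqrt D}{\log D}\sum_{k\in\mathcal N,\ k\le D^2}\frac{2^{\omega(k)/2}}k\ll\sqrt D(\log D)^{1/\sqrt2-1}.\qquad∎$$

### 3.2 Two auxiliary lemmas

We first select a family of norms $m$ that accounts for a positive proportion of $S$.

**Lemma 3.** *There is a set $\mathcal M$ of squarefree integers, with all prime factors congruent to 1 modulo 4, such that every $m\in\mathcal M$ satisfies*
$$2^{\omega(m)}D<m\le2^{\omega(m)+1}D,\qquad\sum_{k\mid m}\frac1k\le2,$$
*and $\sum_{m\in\mathcal M}m^{-1/2}\asymp\sqrt D(\log D)^{1/\sqrt2-1}$.*

*Proof.* Let $y=D^{1/16}$. Form a random squarefree integer $k$ by including each prime $p\le y$ with $p\equiv1\pmod4$ independently, with probability $\sqrt2/(p+\sqrt2)$. Each outcome has probability $2^{\omega(k)/2}/(k\Pi)$, where the product $\Pi=\prod(1+\sqrt2/p)$ over these primes satisfies $\Pi\asymp(\log D)^{1/\sqrt2}$.

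For large $D$ we have $\mathbb E\log k\le\log y$. Moreover,
$$\mathbb E\log\prod_{p\mid k}(1+1/p)\le\sqrt2\sum_{j\ge1}(4j+1)^{-2}<0.13.$$
By Markov's inequality, the set $\mathcal K$ of outcomes with $k\le D^{1/4}$ and $\prod_{p\mid k}(1+1/p)\le3/2$ has probability at least $1/3$.

Let $\mathcal M$ consist of the products $kp$ with $k\in\mathcal K$, $p\equiv1\pmod4$ and $P_k<p\le2P_k$. Since $D^{3/4}\le P_k\le2D$, these products are distinct and satisfy the two displayed conditions. By the prime number theorem for this progression,
$$\sum_{m\in\mathcal M}m^{-1/2}\asymp\frac{\sqrt D}{\log D}\sum_{k\in\mathcal K}\frac{2^{\omega(k)/2}}k\asymp\frac{\sqrt D}{\log D}\,\Pi.\qquad∎$$

The second lemma will show that different norms are almost uncorrelated. What matters is that its exponent $7/2$ is less than 4.

**Lemma 4.** *Let $1\le L\le V$ and $V\ge2$. Consider the quadruples $(v,v',w,w')$ of Gaussian integers for which $|v|^2$ and $|v'|^2$ are distinct and squarefree, and*
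$$|v|,|v'|\le V,\qquad0<|w|=|w'|\le V^3,\qquad|\operatorname{Im}\bar vw|,\ |\operatorname{Im}\bar v'w'|\le L.$$
*Their number is $O_\epsilon(V^{7/2+\epsilon}L^3)$ for every $\epsilon>0$.*

*Proof.* Write $m=|v|^2$, $m'=|v'|^2$, $\bar vw=h+i\ell$ and $\bar v'w'=h'+i\ell'$. The condition $|w|=|w'|$ reads
$$m'h^2-mh'^2=m\ell'^2-m'\ell^2.$$
Since $mm'$ is not a square, the two sides can vanish only if $w=0$. For nonzero integers $a,b,k$, the equation $ah^2+bh'^2=k$ has $O_\epsilon((|abk|P)^\epsilon)$ solutions with $|h|,|h'|\le P$ [13, Lemma 3.5]. So each pair $(v,v')$ occurs in $O_\epsilon(L^2V^\epsilon)$ quadruples. It remains to count the pairs that occur.

Let $\gamma=\gcd(w,w')$. The cofactors are coprime and have equal norms, so $w=\gamma\beta$ and $w'=\iota\gamma\bar\beta$ for a unit $\iota$. The two numbers
$$(\bar vw)(\bar v'w')=\iota|\beta|^2\gamma^2\,\overline{vv'},\qquad(\bar vw)\overline{(\bar v'w')}=\bar\iota|\gamma|^2\beta^2\,\overline{v\bar v'}$$
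have imaginary parts at most $2VL|\beta||\gamma|$ in absolute value. Let $\xi$ be the one of $\beta,\gamma$ with smaller modulus, so that $0<|\xi|^2\le V^3$. Then $y=vv'$ or $y=v\bar v'$ satisfies
$$|y|\le V^2,\qquad|\operatorname{Im}(\iota'\xi^2\bar y)|\le2VL\tag{2}$$
for some unit $\iota'$.

For fixed $\iota'$ and $\xi$, (2) defines a symmetric convex set of area $O(V^3L/|\xi|^2)$. This set has $O(1+V^3L/|\xi|^2)$ primitive points: either its integer points are collinear, or Pick's formula bounds their number. Summing over $\iota'$ and $\xi$ gives $O(V^3L\log V)$ primitive points.

Write $y=ky_0$, with $k$ a positive integer and $y_0$ primitive. Then $y_0$ also satisfies (2), so there are $O(V^{7/2}L\log V)$ possible $y$ with $k\le\sqrt V$. The number with $k>\sqrt V$ is $O(\sum_{k>\sqrt V}V^4/k^2)=O(V^{7/2})$. Finally, each $y$ has $O_\epsilon(V^\epsilon)$ factorizations into two Gaussian integers. ∎

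### 3.3 The lower bound

**Proposition 4.** *We have $\mathbb P(N_2(R)\le R/(3D))\ll1/\kappa$ and $\mathbb P(N_2(R)>R/(3D))\gg\min\{1,\kappa\}$.*

*Proof.* Fix smooth probability densities $f,g,W$ supported in $[1/2,1]$, $[0,1]$ and $[1/2,2]$, respectively. In this proof, expectations refer to a real random variable $r$ with density $W(r/X)/X$. A quantity is *negligible* if it is $O_B(X^{-B})$ for every $B$.

For $m\in\mathcal M$, put $\delta_m=D^2/(32mX)$. The divisor bound gives $m=DX^{o(1)}$, so $\delta_m=X^{-3/5+o(1)}$. There are $4\cdot2^{\omega(m)}$ vectors $v$ with $|v|^2=m$, all of them primitive. For each of them, set
$$Y_v=\sum_{z\in\mathbb Z[i]}f\Big(\frac dD\Big)\,g\Big(\frac{r-t/\sqrt m}{\delta_m}\Big),\qquad\mu_v=\frac{D\delta_m}{\sqrt m}=X^{-2/5+o(1)}.$$
Let $Y_m$ and $\mu_m$ be the sums of these quantities over $|v|^2=m$. Let $Y=\sum_{m\in\mathcal M}Y_m$ and $\mu=\sum_{m\in\mathcal M}\mu_m$. By Lemma 3, $\mu_m\asymp D^2/(X\sqrt m)$ and $\mu\asymp\kappa$.

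*Step 1: $Y$ detects hard points.* Suppose that $Y>0$, and put $M=\lceil r^2\rceil$. For some $v$ and $z$, we have $D/2\le d\le D$ and $0\le r-t/\sqrt m\le\delta_m$. Therefore
$$M<r^2+\frac{D^2}{8m}=r^2-4X\delta_m+\frac{D^2}{4m}\le|z|^2\le M+\frac{d^2}m.$$
Lemma 1 gives $N_2(\sqrt M)>\sqrt M/(3D)$.

*Step 2: the mean.* For $w\in\mathbb Z[i]$, write $\bar vw=h+i\ell$. Poisson summation, computed in the orthonormal coordinates $(t/\sqrt m,d/\sqrt m)$, gives
$$Y_v=\mu_v\sum_{w\in\mathbb Z[i]}\hat f\Big(\frac{D\ell}m\Big)\,\hat g\Big(-\frac{\delta_mh}{\sqrt m}\Big)\,e^{-2\pi irh/\sqrt m}.$$
Let $L=X^{1/200}$. By the rapid decay of $\hat f$ and $\hat g$, we may restrict the sum, with negligible error, to
$$|\ell|\le L,\qquad|h|/\sqrt m\le X^{3/5}L.\tag{3}$$
Similarly, $\mathbb E\,e^{2\pi ir\zeta}$ is negligible for $|\zeta|\ge L/X$.

If $w\ne0$ satisfies (3), then $h^2+\ell^2\ge m>L^2$, so $h\ne0$. Thus $|h|/\sqrt m\ge L/X$, and only $w=0$ contributes to the mean. Hence $\mathbb EY_v-\mu_v$ is negligible.

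*Step 3: different norms.* Let $|v|^2=m\ne m'=|v'|^2$. Up to a negligible error, $|\operatorname{Cov}(Y_v,Y_{v'})|$ is $O(\mu_v\mu_{v'})$ times the number of pairs of nonzero $w,w'$ that satisfy (3) and
$$\big|h/\sqrt m-h'/\sqrt{m'}\big|\le L/X.$$
For such a pair,
$$\big||w|^2-|w'|^2\big|=\Big|\frac{h^2+\ell^2}m-\frac{h'^2+\ell'^2}{m'}\Big|\le2X^{-2/5}L^2+\frac{L^2}D<1.$$
The left-hand side is an integer, so $|w|=|w'|$. Lemma 4 with $V=X^{1/5}L$ now yields
$$\sum_{m\ne m'}|\operatorname{Cov}(Y_m,Y_{m'})|\ll X^{-4/5+o(1)}X^{7/10}L^7\ll X^{-1/20}.$$

*Step 4: equal norms.* Write $Y_m=\sum_tc_m(t)\,g((r-t/\sqrt m)/\delta_m)$. Here $c_m(t)$ is the sum of $f(d/D)$ over the pairs $(v,d)$ with $|v|^2=m$ and $\bar v\mid t+id$. The function $c_m$ has period $m$. Since $\delta_m<1/\sqrt m$, the terms with different $t$ have disjoint supports in $r$. Therefore
$$\mathbb EY_m^2\ll\frac{\delta_m}X\sum_{0\le t\le2X\sqrt m}c_m(t)^2\ll\frac{\delta_m}{\sqrt m}\sum_{t\bmod m}c_m(t)^2.$$
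Up to a constant, the last sum is at most the number of $(v,d,v',d')$ with $d,d'\in[D/2,D]$ such that $\bar v\mid t+id$ and $\bar v'\mid t+id'$ for some $t$.

Factor $m=m_1m_2$, where $m_1$ is the product of the primes $p\mid m$ for which $v$ and $v'$ are divisible by the same Gaussian prime above $p$. Subtracting the two divisibility relations gives $m_1\mid d-d'$. Conjugating one of them first gives $m_2\mid d+d'$. Moreover, $v$ and $m_2$ determine $v'$ up to a unit.

For given $m_2$, there are at most $D/m_2$ pairs with $d=d'$, because $m_2$ is odd. There are at most $(D/m_1)(2D/m_2)$ pairs with $d\ne d'$. By Lemma 3,
$$\sum_{t\bmod m}c_m(t)^2\ll2^{\omega(m)}\sum_{m_2\mid m}\Big(\frac D{m_2}+\frac{2D^2}m\Big)\ll2^{\omega(m)}D.$$
Thus $\mathbb EY_m^2\ll\mu_m$.

*Step 5: conclusion.* Since $\kappa=X^{o(1)}$, Steps 2–4 give $\mathbb EY\asymp\kappa$ and $\operatorname{Var}Y\ll\kappa$. By Chebyshev's inequality, $Y=0$ has probability $O(1/\kappa)$. By the Cauchy–Schwarz inequality, $Y>0$ has probability $\gg\min\{1,\kappa\}$.

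If $W$ is positive on $[0.9,1.5]$, then $\lceil r^2\rceil$ takes each integer value in $(H,2H]$ with probability $\gg1/H$. With Step 1, this proves the first assertion. If $W$ is supported in $[1.1,1.4]$, then $\lceil r^2\rceil$ lies in $(H,2H]$ and takes each value with probability $\ll1/H$. This proves the second. ∎

*Proof of Theorem 4.* Recall that $\Gamma_2=N_2$ and $R\asymp X$. If $D\asymp X/(\lambda^{\pm1}F(X))$, then $D$ lies in the permitted range and $\kappa\asymp\lambda^{\mp5/2}$. Apply Propositions 3 and 4 with such values of $D$, choosing the constant factor appropriately in each case. ∎

## 4 The three-dimensional ball

In dimension three, the typical saving over the bound $N_3(R)\le R$ is a power of $\log R$.

**Theorem 5.** *For every $\eta>0$ and almost all $M$,*
$$R(\log R)^{-1/6-\eta}\le N_3(R)\le R(\log R)^{-1/6+\eta}.$$
*Consequently, $\Gamma_3(R)=R^2(\log R)^{-1/3+o(1)}$ for almost all $M$.*

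The exponent has a simple source. For given $M$, the pair $(u,z)$ in Lemma 2 has about $D^3$ candidate Gram matrices, and the chance that a candidate is realized in $\mathbb Z^3$ is about $(\log H)^{-1/2}$.

### 4.1 Sieve estimates

For $1\le m\le\log H$, let $\mathcal I_m$ be the set of odd primes with $\left(\frac{-m}p\right)=-1$, and put
$$V_m(y)=\prod_{p\in\mathcal I_m,\ p<y}(1-1/p).$$
For each fixed $\tau>0$, the Siegel–Walfisz theorem gives, uniformly in $m$,
$$\frac{V_m(y_1)}{V_m(y_2)}=\Big(\frac{\log y_2}{\log y_1}\Big)^{1/2}\Big(1+O_\tau\Big(\frac1{\log y_1}\Big)\Big)\quad\text{for }\exp((\log H)^\tau)\le y_1\le y_2.\tag{4}$$
We bound the smaller primes by Mertens' theorem and let $\tau\to0$. This gives
$$V_m(y)=(\log H)^{-1/2+o(1)}\quad\text{whenever }\log y=(\log H)^{1+o(1)}.\tag{5}$$

We need two standard sieve results.

**Lemma 5** (Fundamental lemma, [9, Lemma 6.3]). *Let $E_p$, $p<y$, be subsets of a finite measure space. Suppose that, for squarefree $k$ composed of these primes, $\bigcap_{p\mid k}E_p$ has measure $Z\prod_{p\mid k}g(p)+r_k$, where $0\le g(p)\le\min\{2/p,2/3\}$. Then, for $s\ge1$, the complement of $\bigcup_pE_p$ has measure*
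$$Z\prod_{p<y}(1-g(p))\,\big(1+O(e^{-s})\big)+O\Big(\sum_{k\le y^s}|r_k|\Big).$$

**Lemma 6** (Half-dimensional sieve, [8] and [6, Chapter 11]). *Let $1\le s\le2$, and let $\mathcal I$ be a set of primes below $w$ such that*
$$\prod_{p\in\mathcal I,\ y_1\le p<y_2}(1-1/p)^{-1}\le\Big(\frac{\log y_2}{\log y_1}\Big)^{1/2}\Big(1+\frac C{\log y_1}\Big)\qquad(2\le y_1<y_2).$$
*There are weights $\lambda_q\in\{0,\pm1\}$, supported on squarefree $q\le w^s$ composed of primes of $\mathcal I$, with two properties. First, $\sum_{q\mid k}\lambda_q$ equals 1 if $k$ has no prime factor in $\mathcal I$, and is nonpositive otherwise. Second, for an absolute constant $c_1>0$,*
$$\sum_q\frac{\lambda_q}q\ge\Big(c_1\sqrt{s-1}-O_C\big((\log w)^{-1/6}\big)\Big)\prod_{p\in\mathcal I}(1-1/p).$$

### 4.2 The upper bound

**Proposition 5.** *Fix $0<\eta<1/6$ and let $D=(\log H)^{1/6-\eta}$. Then $N_3(R)\le2cR/D$ for almost all $M$.*

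*Proof.* Suppose that the inequality fails, and take $u,z$ from Lemma 2. Put $m=\|u\|^2$, $d=u^Tz$ and $k=\|z\|^2-M$. Then $|d|\le D$, $k\ge1$ and $mk\le D^2$, which leaves $O(D^3\log D)$ triples $(m,d,k)$. We have
$$G:=m(M+k)-d^2=\|u\times z\|^2.$$
Let $p\in\mathcal I_m$. On the plane $u^\perp\subseteq\mathbb F_p^3$, the sum of squares is a binary form of determinant $m$, up to squares. Since $-m$ is not a square modulo $p$, this form has no nontrivial zero. So $p\mid G$ implies $u\times z\equiv0\pmod p$, and then $p^2\mid G$.

For a fixed triple, apply Lemma 5 to the events that $p\in\mathcal I_m$ divides $G$ exactly once. Here $g(p)=(p-1)/p^2$ for $p\in\mathcal I_m$, and $r_q=O(q/H)$. We take $y=H^{1/4}$ and $s=1$. By (5), the probability that none of these events occurs is at most $(\log H)^{-1/2+o(1)}$. The sum over all triples is at most $(\log H)^{-3\eta+o(1)}$. ∎

### 4.3 The lower bound

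We produce pairs $(u,z)$ by the device in Dirichlet's proof of the three-square theorem.

**Lemma 7.** *Let $m\equiv T\equiv1\pmod4$ be positive integers, let $d$ be even and coprime to $m$, and suppose that $G=mT-d^2>0$. Then $G$ has an even number of prime factors in $\mathcal I_m$, counted with multiplicity. If it has none, then there are $u,z\in\mathbb Z^3$ with $\|u\|^2=m$, $u^Tz=d$ and $\|z\|^2=T$.*

*Proof.* We have $G\equiv1\pmod4$ and $\gcd(G,m)=1$. Quadratic reciprocity gives $\left(\frac{-m}G\right)=\left(\frac Gm\right)=\left(\frac{-d^2}m\right)=1$, which is the first claim.

If $G$ has no prime factor in $\mathcal I_m$, then $-m$ is a square modulo $G$. So $kG-ms^2=1$ for some integers $k,s$. The matrix
$$\begin{pmatrix}m&d&0\\d&T&s\\0&s&k\end{pmatrix}$$
has leading principal minors $m$, $G$ and $1$. Every positive definite integral symmetric $3\times3$ matrix of determinant 1 equals $U^TU$ for an integral matrix $U$ [12, Chapter 1]. Let $u$ and $z$ be the first two columns of $U$. ∎

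The next proof combines a variance estimate with an idea of Iwaniec (see [8] and [6, Chapter 14]). One sieves almost to the square root, and uses parity to control the unwanted prime factors that remain.

**Proposition 6.** *Fix $0<\eta<1/6$ and let $D=(\log H)^{1/6+\eta}$. Then $N_3(R)>R/(14D)$ for almost all $M$.*

*Proof.* Let $y_0=\log D/\sqrt{\log\log D}$, and let $Q=D^{o(1)}$ be the product of the odd primes up to $y_0$. Let $J$ be the set of pairs $j=(m,d)$ such that $d/2$ is a prime in $(D,2D]$ and
$$1\le m\le D^2,\qquad m\equiv1\ (\mathrm{mod}\ 4),\qquad m\equiv-1\ (\mathrm{mod}\ Q),\qquad\gcd(m,d)=1.$$
Then $|J|=D^{3-o(1)}$. For these pairs, $d^2/m\ge4$, and $\mathcal I_m$ contains no prime up to $y_0$.

Let $T$ be the least integer greater than $M$ with $T\equiv1\pmod4$, and put $G_j=mT-d^2$. If some $G_j$ has no prime factor in $\mathcal I_m$, then Lemmas 7 and 1 give $N_3(R)>R/(8\sqrt3\,D)>R/(14D)$. Each $T$ arises from at most four values of $M$. It therefore suffices to find such a $j$ with probability $1-o(1)$ when $T$ is uniform among the integers congruent to 1 modulo 4 in $(H,2H+4]$.

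Fix $0<\epsilon<1/24$, and set
$$\rho=\sqrt{\log\log H},\qquad y=H^{1/\rho},\qquad w=H^{1/2-2\epsilon}.$$
Implied constants below are independent of $\epsilon$, once $H$ is large in terms of $\epsilon$. Call $j$ *sifted* if $G_j$ has no prime factor in $\mathcal I_m$ below $w$.

*Step 1: a lower bound for the number of sifted pairs.* By (4), Lemma 6 applies to $\mathcal I_m\cap[y,w)$ with $w^s=H^{1/2-\epsilon}$. Its weights $\lambda^j_q$ satisfy
$$\Lambda_j:=\sum_q\frac{\lambda^j_q}q\gg\sqrt\epsilon\,\frac{V_m(w)}{V_m(y)}\asymp\sqrt{\epsilon/\rho},\qquad\sum_q\frac{|\lambda^j_q|}q\ll\rho.$$
Let $I_j$ be the indicator that $G_j$ has no prime factor in $\mathcal I_m$ below $y$. Define
$$\theta_j=I_j\sum_{q\mid G_j}\lambda^j_q,\qquad\Theta=\sum_{j\in J}\theta_j.$$
The number of sifted pairs is at least $\Theta$.

For each $q$, apply Lemma 5 on the event $q\mid G_j$, with $s=\epsilon\rho$, so that $y^s=H^\epsilon$. This gives
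$$\mathbb E\theta_j=V_m(y)\big(\Lambda_j+O(\rho e^{-\epsilon\rho})\big)+O(H^{-1/2})=(1+o(1))V_m(y)\Lambda_j.$$
Writing $\Sigma=\sum_{(m,d)\in J}V_m(w)$ and using (5), we obtain
$$\mathbb E\Theta\gg\sqrt\epsilon\,\Sigma,\qquad\Sigma=(\log H)^{3\eta+o(1)}.\tag{6}$$

*Step 2: the variance.* Let $j=(m,d)$ and $j'=(m',d')$ be distinct. The integer
$$b=mG_{j'}-m'G_j=m'd^2-md'^2$$
is nonzero, because $d^2/m$ and $d'^2/m'$ are distinct reduced fractions. Also $|b|\le16D^4$, and every common prime factor of $G_j$ and $G_{j'}$ divides $b$.

For $p<y$, let $\nu(p)\le2$ be the number of classes of $T$ modulo $p$ excluded by $I_jI_{j'}$. Then $\nu(p)=0$ for $p\le y_0$, and $\nu(p)=1_{\mathcal I_m}(p)+1_{\mathcal I_{m'}}(p)$ for $p\nmid b$. As $b$ has $O(\log D/\log y_0)$ prime factors above $y_0$, we get
$$U:=\prod_{p<y}\Big(1-\frac{\nu(p)}p\Big)=V_m(y)V_{m'}(y)\exp\Big(O\Big(\frac1{y_0}+\frac{\log D}{y_0\log y_0}\Big)\Big)=(1+o(1))V_m(y)V_{m'}(y).$$

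Expand $\theta_j\theta_{j'}$ as a sum over $q\mid G_j$ and $q'\mid G_{j'}$. Only coprime $q,q'$ contribute, since $|b|<y$. For these, Lemma 5 gives
$$\mathbb E\big[I_jI_{j'}1_{q\mid G_j}1_{q'\mid G_{j'}}\big]=\frac U{qq'}\big(1+O(e^{-\epsilon\rho})\big)+O(H^{\epsilon-1}\log H).$$
There are at most $H^{1-2\epsilon}$ pairs $(q,q')$. The sum of $|\lambda^j_q\lambda^{j'}_{q'}|/(qq')$ over the non-coprime pairs is $O(\rho^2/y)$. Hence, uniformly for $j\ne j'$,
$$\mathbb E\theta_j\theta_{j'}=U\big(\Lambda_j\Lambda_{j'}+O(\rho^2e^{-\epsilon\rho})\big)+O(H^{-\epsilon}\log H)=(1+o(1))\,\mathbb E\theta_j\,\mathbb E\theta_{j'}.$$

For the diagonal terms, note that $G_j\le H^2$ has at most $2\rho$ prime factors that are at least $y$. So $\theta_j^2\le16^\rho I_j$. Lemma 5 and (5) give $\sum_j\mathbb E\theta_j^2\le(\log H)^{3\eta+o(1)}$.

By (6), it follows that $\operatorname{Var}\Theta=o((\mathbb E\Theta)^2)$. Thus, with probability $1-o(1)$, at least $c_2\sqrt\epsilon\,\Sigma$ pairs are sifted, where $c_2>0$ is absolute.

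*Step 3: the remaining prime factors.* Call a sifted pair *bad* if $G_j$ has a prime factor in $\mathcal I_m$. Since $w^4>G_j$, Lemma 7 shows that it then has exactly two. As $G_j\le3mH\le H^{1+\epsilon}$, we can write
$$G_j=kp_1p_2,\qquad w\le p_1\le H^{1/2+\epsilon},\qquad k\le H^{5\epsilon}<w,$$
where $k$ is coprime to $m$ and has no prime factor in $\mathcal I_m$.

Given $k$ and $p_1$, the prime $p_2\le3mH/(kp_1)$ lies in one reduced class modulo $m$, because $G_j\equiv-d^2\pmod m$. Since $H/(kp_1)\ge H^{1/4}$, the Brun–Titchmarsh inequality leaves $O\big(mH/(\varphi(m)kp_1\log H)\big)$ choices of $p_2$. By Mertens' theorem, $\sum1/p_1\ll\epsilon$ and
$$\frac m{\varphi(m)}\sum_k\frac1k\le\prod_{p<w,\ p\notin\mathcal I_m}(1-1/p)^{-1}\ll V_m(w)\log H.$$
So $j$ is bad with probability $O(\epsilon V_m(w))$, and the expected number of bad pairs is $O(\epsilon\Sigma)$.

By Markov's inequality, the probability that there are at least $c_2\sqrt\epsilon\,\Sigma$ bad pairs is $O(\sqrt\epsilon)$. Hence some sifted pair is not bad with probability $1-O(\sqrt\epsilon)-o(1)$. Since $\epsilon$ is arbitrary, the proposition follows. ∎

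*Proof of Theorem 5.* Propositions 5 and 6, applied with a smaller value of $\eta$, give the bounds on $N_3(R)$. Proposition 1 then gives the statement on $\Gamma_3(R)$. ∎

## 5 Concluding Remarks

For a typical constraint $x^Tx\le R^2$, the best integrality gap estimate that Theorem 1 gives through an exact approximation exceeds the direct bound $\|\alpha\|_1$ by a factor of order
$$R^{3/5}(\log R)^{-(2-\sqrt2)/5}\quad(n=2),\qquad R^2(\log R)^{-1/3+o(1)}\quad(n=3),\qquad R^{n-1}\quad(n\ge4).$$
The unbounded loss found in [11] thus occurs in every dimension, but its linear rate in the plane is atypical.

Several finer questions remain open. Theorem 4 shows that $\Gamma_2(R)/F(R)$ is bounded away from $0$ and $\infty$ in probability and does not concentrate at one value, but we have not proved that it has a limiting distribution. We have not determined the factor $(\log R)^{o(1)}$ in Theorem 5. Finally, Proposition 2 is specific to the plane, and we do not know whether extended formulations can lower the order of the subdeterminants when $n\ge3$.
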